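\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[top=2cm,left=3cm,bottom=2cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Orthogonal Quantile Random Forests with High-Dimensional Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orthogonal quantile random forest of Qiu, Zhu, Wang and Tang estimates heterogeneous quantile treatment effects from longitudinal data with many confounders. Its analysis must cope with adaptive weights, a discontinuous score, penalized nuisance estimators and dependent visits. We give a short proof of its asymptotic normality. Drawing one visit from the leaf of each of $\lfloor n/s\rfloor$ trees, where $s$ is the subsample size, reduces the uniform error bounds in both stages to textbook inequalities for random signs. The leading term is an ordinary kernel average, whose variance is bounded below by the Cauchy--Schwarz inequality. The proof includes the nuisance rates, quotes no theorem about forests, needs no smoothing, and allows any number of trees $B\geq n/s$. Consistency and the mean error bound follow along the way.

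\medskip\noindent
\textit{Keywords:} Asymptotic Normality; Heterogeneous Quantile Treatment Effect; Longitudinal Data; Random Forest; Symmetrization.
\end{abstract}

\section{Introduction}

Forest-weighted estimating equations are widely used to learn how a treatment effect changes with patient characteristics. Motivated by repeated measurements of tumor DNA in lung cancer patients, \citet{qiu2025} introduced the orthogonal quantile random forest (OQRF), which is designed for heavy-tailed outcomes and many confounders. Their main result, Theorem~3.3 of that paper, is the asymptotic normality of the estimator. It is preceded by a consistency theorem and an error bound.

A proof faces four obstacles. First, the weights depend on the responses, so weighted sums do not have independent terms. Second, the score is discontinuous and is not the gradient of a convex loss. Third, the nuisance parameters are fitted by penalized regressions that also use forest weights. Finally, the visits of one subject may be arbitrarily dependent.

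The standard central limit theorem for honest forests is due to \citet{wager2018}, who derive it from a theory of incrementality for potential nearest neighbor predictors. \citet{athey2019} extend it to estimating equations by comparing the estimator with a regression forest of pseudo-outcomes. Limit theorems for the underlying $U$-statistics are refined by \citet{peng2022} and \citet{ritzwoller2024}.

For high-dimensional confounding, \citet{oprescu2019} treat smooth orthogonal scores, and \citet{qiu2026} treat a Huber score. Both obtain normality by checking the hypotheses of the Wager--Athey theorem. For the quantile score, \citet{qiu2025} describe their proof as relying on convolution smoothing \citep{tan2022}, which makes gradient arguments available.

In this paper, we prove the three results directly. The main device is to regard the forest as a probability measure on visits, and to compare it with an unweighted sample of $\lfloor n/s\rfloor$ visits. This single comparison removes the adaptive weights and the longitudinal structure from all the uniform bounds. The nuisance regressions are then handled together, with no analysis of a weighted Hessian. The discontinuous score requires only the fact that half-spaces form a Vapnik--Chervonenkis (VC) class. Lastly, we linearize around a score that has conditional mean zero at every value of the modifiers. Its H\'ajek projection can then be written down exactly, and the theory of incrementality is not needed.

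Several ingredients are borrowed. Disjoint blocks go back to \citet{hoeffding1963}, and \citet{oprescu2019} apply his inequalities to forests. Forests are viewed as measures by \citet{meinshausen2006}. One draw per leaf is studied by \citet{bettinger2026}, and one draw per cluster by \citet{hoffman2001}. Lemma~\ref{lem:kernel} adapts geometric ideas of \citet{lin2006} and \citet{wager2018}. The use of contraction and convexity in Lemma~\ref{lem:nuisance} follows \citet{vandegeer2008}; see also \citet{belloni2011}. We treat a finite number of trees by conditioning, as in \citet{janson1984}, and the last step of the proof follows \citet{pakes1989}.

Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} gives the assumptions and theorems, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the Supplementary Materials, which are included below.

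\section{Methods}\label{sec:method}

\subsection{Model}

We observe $2n$ independent and identically distributed (i.i.d.) subjects
\[
Z_i=\big(X_i,m_i,\{Y_{ij},T_{ij},W_{ij}\}_{j=1}^{m_i}\big),
\]
with modifiers $X_i\in[0,1]^{p_x}$, responses $Y_{ij}\in\mathbb{R}$, treatments $T_{ij}\in\mathbb{R}^{p_t}$ and confounders $W_{ij}\in\mathbb{R}^{p_w}$. We call $O_{ij}=(X_i,Y_{ij},T_{ij},W_{ij})$ a \emph{visit}. Let $O=(X,Y,T,W)$ be a uniformly chosen visit of a generic subject, and put $D=(T^\top,W^\top)^\top$. The model at quantile level $\tau$ is
\begin{align}
Y&=\theta^\star(X)^\top T+\beta^\star(X)^\top W+\eps, & \PP(\eps\leq0\mid X,D)&=\tau,\\
T&=L^\star(X)^\top W+e, & \E(We^\top\mid X)&=0.\label{eq:T}
\end{align}
Write $\theta_0,\beta_0,L_0$ for the values of $\theta^\star,\beta^\star,L^\star$ at the target point $x_0$. The quantities $\tau,x_0,p_x,p_t$ and the law of $X$ are fixed. Everything else may depend on $n$.

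\subsection{Heterogeneous Quantile Treatment Estimation}

The subjects are divided into two groups of size $n$, and a forest is grown separately on each. A forest gives its subjects weights $\alpha_i(x_0)\geq0$ that sum to one. It therefore defines a probability measure on visits,
\[
\hP g=\sum_i\frac{\alpha_i(x_0)}{m_i}\sum_{j=1}^{m_i}g(O_{ij}).
\]
Denote the two independent measures by $\hP_1$ and $\hP_2$.

Let $\varphi_\tau(y)=\tau-I(y\leq0)$, $\rho_\tau(y)=y\varphi_\tau(y)$ and $\rho_{\tau h}(y)=\int\rho_\tau(y+hz)K(z)\,dz$, where $K$ is a density with mean zero and finite variance. We allow $h=0$. The first stage estimates the columns of $L_0$ and the vector $\beta_0$ by
\begin{align}
\tilde\ell^{(\nu)}&\in\argmin_\ell\ \hP_1(T^{(\nu)}-\ell^\top W)^2+\lambda_1^{(\nu)}\|\ell\|_1,\qquad \nu=1,\dots,p_t,\label{eq:lasso}\\
(\tilde\theta,\tilde\beta)&\in\argmin_\zeta\ \hP_1\rho_{\tau h}(Y-\zeta^\top D)+\lambda_2\|\zeta\|_1.\label{eq:qr}
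\end{align}
With $\tilde L=(\tilde\ell^{(1)},\dots,\tilde\ell^{(p_t)})$, the OQRF estimator is any measurable choice of
\begin{equation}\label{eq:est}
\hat\theta(x_0)\in\argmin_{\theta\in\Theta}\Big\|\hP_2\big\{\varphi_\tau(Y-\theta^\top T-\tilde\beta^\top W)(T-\tilde L^\top W)\big\}\Big\|.
\end{equation}

\subsection{Forest Construction}\label{sec:forest}

Given the data, the $B$ trees of a forest are i.i.d. Each tree draws $s$ subjects without replacement, chooses $s'=\lfloor s/2\rfloor$ of them at random as \emph{estimation subjects}, and partitions $[0,1]^{p_x}$ by axis-aligned splits. The splitting criterion is arbitrary, provided that it ignores subject labels and meets the usual specification \citep[Specification~1]{oprescu2019}, with fixed $\gamma\in(0,0.2]$, $r\geq1$ and $\pi\in(0,1]$:
\begin{itemize}
\item \textit{Honesty.} The splits use the estimation subjects only through their modifiers.
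\item \textit{Balance.} Each child gets at least a fraction $\gamma$ of its parent's estimation subjects.
\item \textit{Leaf size.} Each leaf holds between $r$ and $2r-1$ estimation subjects.
\item \textit{Random splits.} Given the two halves of the subsample and the earlier splits, each coordinate is cut with probability at least $\pi/p_x$.
\end{itemize}
A tree gives equal weights $w_i$, summing to one, to the estimation subjects in the leaf of $x_0$, and zero weight to everyone else. The weight $\alpha_i(x_0)$ is the average of $w_i$ over the trees. We also allow $B=\infty$, meaning $\alpha_i(x_0)=\E(w_i\mid\text{data})$. Set
\[
N=\lfloor n/s\rfloor,\qquad \omega=\frac{\log(1/\gamma)}{\pi\log\{1/(1-\gamma)\}},\qquad d_n=s^{-1/(2\omega p_x)}.
\]

\section{Theoretical Properties}\label{sec:theory}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line.

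\begin{assumption}\label{a:x}
The density of $X$ is bounded away from zero and infinity, and is continuous at $x_0$. The functions $\theta^\star,\beta^\star,L^\star$ are $C$-Lipschitz. The fixed compact set $\Theta$ contains the ball of radius $c$ about $\theta_0$.
\end{assumption}

\begin{assumption}\label{a:design}
For every unit vector $v$, we have $\E[\exp\{c(v^\top D)^2\}\mid X]\leq2$ and $\E\{(v^\top D)^2\mid X\}\geq c$. The vector $(\theta_0,\beta_0)$ and each column of $L_0$ have at most $k$ nonzero entries, where $k\geq1$.
\end{assumption}

\begin{assumption}\label{a:error}
Given $(X,D)$, the error $\eps$ has distribution function $F$ and a $C$-Lipschitz density $f\leq C$, both of which may depend on $(X,D)$. Moreover, $f(0)\geq c$ and $\E\{f(0)We^\top\mid X\}=0$.
\end{assumption}

\begin{assumption}\label{a:id}
Let $\mu(x,u)=\E[\{F(u^\top T)-\tau\}e\mid X=x]$ for $u\in\Theta-\theta_0$. This function is continuous in $x$ at $x_0$, uniformly in $u$ and $n$. For each $t>0$, $\liminf_n\inf_{\|u\|\geq t}\|\mu(x_0,u)\|>0$.
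\end{assumption}

\begin{assumption}\label{a:tune}
The forests are as in Section~\ref{sec:forest}, with $s\to\infty$, $s=o(n)$ and $B\geq n/s$. Let $p\geq p_t+p_w$ tend to infinity, with $\log^3p=o(N)$ unless $B=\infty$. All penalty levels lie in $[\lambda,C\lambda]$, where the deterministic sequence $\lambda$ satisfies
\[
\lambda\geq A\sqrt{\log p/N},\qquad k\lambda\to0,\qquad d_n+h^2=O(\sqrt k\,\lambda)
\]
for a sufficiently large constant $A$.
\end{assumption}

\begin{assumption}\label{a:clt}
For $\|x-x_0\|\leq c$, the covariance matrix of $m_i^{-1}\sum_j\varphi_\tau(\eps_{ij})e_{ij}$ given $X_i=x$ has eigenvalues at least $c$. In addition, $k\lambda^2=o\{(N\log^{p_x}N)^{-1/2}\}$.
\end{assumption}

The identity in Assumption~\ref{a:error} is Neyman orthogonality. In the location-shift model, where $f$ does not depend on $(X,D)$, it follows from \eqref{eq:T}. Assumption~\ref{a:id} says that $\theta_0$ is a well-separated root of the population equation. We impose no moment condition on $\eps$ and no bound on $m_i$, and the penalty levels may be chosen from the first group of subjects.

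\begin{theorem}{\textbf{(Consistency)}}\label{thm:cons}
If Assumptions~\ref{a:x}--\ref{a:tune} hold, then $\|\hat\theta(x_0)-\theta^\star(x_0)\|=o_p(1)$.
\end{theorem}

\begin{theorem}{\textbf{(Error Bound)}}\label{thm:rate}
If Assumptions~\ref{a:x}--\ref{a:tune} hold, then
\[
\E\|\hat\theta(x_0)-\theta^\star(x_0)\|=O\Big(s^{-1/(2\omega p_x)}+\sqrt{s/n}+k\lambda^2+p^{-1}\Big).
\]
The bound is $O(d_n+\sqrt{s/n})$ when $k\lambda^2$ is at most of this order and $p\geq\sqrt N$ is chosen in Assumption~\ref{a:tune}.
\end{theorem}

\begin{theorem}{\textbf{(Asymptotic Normality)}}\label{thm:an}
Let Assumptions~\ref{a:x}--\ref{a:clt} hold, and let $s\asymp n^b$ with $1-1/(1+\omega p_x)<b<1$. For every unit vector $a\in\mathbb{R}^{p_t}$, there is a deterministic sequence $\sigma_n=\sigma_n(x_0,a)$ such that
\[
\sigma_n^{-1}\big\langle a,\hat\theta(x_0)-\theta^\star(x_0)\big\rangle\overset{d}{\longrightarrow}\mathcal N(0,1)
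\]
and
\begin{equation}\label{eq:sigma}
\frac{c\,s}{n\log^{p_x}(n/s)}\leq\sigma_n^2\leq\frac{Cs}{n}.
\end{equation}
\end{theorem}

By \eqref{eq:sigma}, $\sigma_n^2=\mathrm{polylog}(n/s)^{-1}s/n$ in the notation of \citet{qiu2025}, so the rate and the range of $b$ are theirs. We read their $s=O(n^b)$ as $s\asymp n^b$, since an upper bound on $s$ cannot control the bias. The variance is given explicitly in \eqref{eq:var}. It includes the Monte Carlo variance of the trees, which is why $B\geq n/s$ suffices.

For the usual choices $\lambda\asymp(s\log p/n)^{1/2}$ and $h=O\{(s\log p/n)^{1/4}\}$, the sparsity requirement in Theorem~\ref{thm:an} is $k\log p=o(\sqrt N/\log^{p_x/2}N)$. When $\log^3p=o(N)$, it is implied by the rate $k\lambda=o(N^{-1/4})$ required by \citet{qiu2026}, because then $k\lambda^2=o(N^{-7/12})$.

\section{Discussion}\label{sec:disc}

The proof separates the roles of subsampling and tree geometry. Subsampling alone lets us treat the forest as a sample of size $N$ in all uniform bounds. The geometry supplies just two estimates, one for the bias and one for the variance. Smoothing remains useful for computing splits, but in the analysis it only contributes a term $h^2$ to the nuisance error.

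Three points about scope should be made. First, the numbered assumptions and proofs of \citet{qiu2025} are in an online supplement that was not available to us. Our assumptions are modeled on their main text and on \citet{oprescu2019} and \citet{qiu2026}. We cannot certify that the two lists agree clause by clause, particularly in the logarithmic factors. Second, continuity of the density of $X$ at $x_0$ is used only for the leaf diameter bound in Lemma~\ref{lem:kernel}(a). \citet[Theorem~3.2]{oprescu2019} state that bound without continuity, and our theorems hold whenever it does. Finally, we do not treat the bootstrap of little bags, whose validity is a separate theorem of \citet{qiu2025}.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preparatory Results}

All bounds are asserted for large $n$. Besides Bernstein's inequality, we use five classical facts. In them, $\varsigma_l$ are independent uniform signs, independent of everything else, and $\Phi\geq0$ is convex and nondecreasing.

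\begin{itemize}
\item[(F1)] \textit{Symmetrization} \citep[Lemma~2.3.1]{vdv1996}. If $O_1,\dots,O_N$ are i.i.d., then
$\E\Phi(\sup_g|\sum_l\{g(O_l)-\E g(O_l)\}|)\leq\E\Phi(2\sup_g|\sum_l\varsigma_lg(O_l)|)$.

\item[(F2)] \textit{Contraction} \citep[Theorem~4.12]{ledoux1991}. If the $\phi_l$ are $1$-Lipschitz with $\phi_l(0)=0$, and $v$ ranges over a bounded subset of $\mathbb{R}^N$, then
$\E\Phi(\sup_v|\sum_l\varsigma_l\phi_l(v_l)|)\leq\E\Phi(2\sup_v|\sum_l\varsigma_lv_l|)$.

\item[(F3)] \textit{VC bound} \citep[Corollary~2.2.8 and Theorem~2.6.4]{vdv1996}. For $v_l\in\mathbb{R}$, $z_l\in\mathbb{R}^q$ and $H$ ranging over half-spaces,
$\E\sup_H|\sum_l\varsigma_lv_lI(z_l\in H)|\leq C_q(\sum_lv_l^2)^{1/2}$.

\item[(F4)] \textit{Projection} \citep{hoeffding1948}. Let $U$ be a $U$-statistic of order $s$ in $n$ i.i.d.\ variables, whose symmetric kernel has variance $v$. Let $\mathring U$ be its H\'ajek projection. Then $\mathrm{Var}(U)\leq(s/n)v$ and $\E(U-\mathring U)^2\leq(s/n)^2v$. Indeed, passing from the kernel to $U$ multiplies the variance of the $j$th Hoeffding component by $\binom sj/\binom nj\leq(s/n)^j$.

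\item[(F5)] \textit{Lindeberg's bound.} For independent centered variables $V_l$ and real $y$,
$|\E\exp(\mathrm{i}y\sum_lV_l)-\exp(-y^2\sum_l\E V_l^2/2)|\leq|y|^3\sum_l\E|V_l|^3$.
\end{itemize}
Our suprema are of jointly Borel functions over Euclidean parameter sets, and so are measurable after completion.

By \eqref{eq:T} and Assumption~\ref{a:design}, $\|L^\star(X)\|\leq C$. For a unit vector $v$, the variable $v^\top e$ is thus a linear form in $D$ whose coefficient vector has norm in $[1,C]$. Hence, given $X$, the residual $e$ is uniformly sub-Gaussian, and $\E(ee^\top\mid X)$ has eigenvalues in $[c,C]$.

\subsection{The Mean of the Forest}

Consider a tree grown on subjects $1,\dots,s$. The weight $w_i$ depends on $Z_i$ only through $X_i$: either $i$ is an estimation subject and honesty applies, or $w_i=0$. With $\kappa(x)=s\E(w_1\mid X_1=x)$, we therefore have
\begin{equation}\label{eq:Q}
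Qg:=\E\hP g=\E\{\kappa(X)g(O)\},\qquad 0\leq\kappa\leq s,\qquad\E\kappa(X)=1.
\end{equation}
The probability measure $Q$ differs from the law of $O$ only in the marginal of $X$. Every assumption made conditionally on $X$ thus holds under $Q$.

\begin{lemma}\label{lem:kernel}
\textup{(a)} $Q\|X-x_0\|\leq Cd_n$, and hence $Q\|X-x_0\|^2\leq Cd_n$.

\textup{(b)} For each fixed $c_0>0$, $\E\{\kappa(X)^2I(\|X-x_0\|\leq c_0)\}\geq cs/\log^{p_x}s$.
\end{lemma}

\begin{proof}
(a) Apply Bernstein's inequality to the at most $(s+1)^{2p_x}$ boxes with corners on the grid of mesh $1/s$. Outside an event of probability $1/s\leq d_n$, every such box $H$ holds
\[
s'\PP(X\in H)+O\big[\{s\PP(X\in H)\log s\}^{1/2}+\log s\big]
\]
estimation subjects. This extends to all boxes, since each lies between two grid boxes whose probabilities differ by $O(1/s)$. Condition on a subsample with this property.

For $t\leq t^*=\lfloor0.7\log s/\log(1/\gamma)\rfloor$, the cell of $x_0$ at depth $t$ exists and holds at least $\gamma^ts'\geq s^{1/4}$ estimation subjects. Its count is therefore $1+o(1)$ times $s'$ times its probability, uniformly. So each of the first $t^*$ splits discards at least a fraction $0.9\gamma$ of the cell's probability. Let $V_t$ be the sum of the cell's side lengths. By the density bounds, a split discards at least a fixed fraction of the side it cuts. By continuity at $x_0$, this fraction is at least $0.8\gamma$ once $V_t\leq v_0$, for a small constant $v_0$.

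Put $q=\pi/p_x$. If $V_t>v_0$, some coordinate has been cut at most $C$ times. The number $J$ of cuts along a given coordinate satisfies $\E2^{-J}\leq(1-q/2)^t$, so $\PP(V_t>v_0)\leq C(1-q/2)^t$. Consequently, for $t<t^*$,
\[
\E V_{t+1}\leq(1-0.8\gamma q)\E V_t+C(1-q/2)^t.
\]
As $0.8\gamma<1/2$, this gives $\E V_{t^*}\leq C(1-0.8\gamma q)^{t^*}\leq Cs^{-0.56\gamma q/\log(1/\gamma)}$. The last expression is at most $Cd_n$, because $\log\{1/(1-\gamma)\}\leq1.12\gamma$ for $\gamma\leq0.2$. Every subject with positive weight lies within $V_{t^*}$ of $x_0$, which proves (a).

(b) Let $v(x)=\prod_j|x^{(j)}-x_0^{(j)}|$. If $X_1=x$ and $w_1>0$, the box with opposite corners $x$ and $x_0$ lies in the leaf. It then holds fewer than $2r$ of the other estimation subjects. Their number $J$ in this box is binomial with $s'-1$ trials and success probability at least $cv(x)$. Hence
\[
\kappa(x)\leq s\,4^r\,\E2^{-J}\leq Cs\exp\{-csv(x)\}.
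\]
Thus $\kappa\leq1/2$ outside $H=\{x:v(x)\leq C\log s/s\}$, and $Q(X\in H)\geq1/2$. The negative logarithm of a product of $p_x$ independent uniforms is $\mathrm{Gamma}(p_x,1)$, so $\PP(X\in H)\leq C\log^{p_x}s/s$. By (a) and the Cauchy--Schwarz inequality,
\[
1/9\leq\{Q(X\in H,\ \|X-x_0\|\leq c_0)\}^2\leq\PP(X\in H)\,\E\{\kappa(X)^2I(\|X-x_0\|\leq c_0)\}.\qedhere
\]
\end{proof}

\subsection{Reduction to $N$ Visits}

\begin{lemma}\label{lem:reduce}
There are random visits $O_1^*,\dots,O_N^*$, each with law $Q$, such that $P^\circ g=N^{-1}\sum_l\varsigma_lg(O_l^*)$ has the following properties.

\textup{(a)} For any class of $Q$-integrable functions,
$\E\Phi\{\sup_g|(\hP-Q)g|\}\leq\E\Phi(4\sup_g|P^\circ g|)$.

\textup{(b)} Let $t=\sqrt{\log p/N}$. For any family of at most $2p^2$ functions with $Q\exp(c|g_j|)\leq2$, we have $\E(\max_j|P^\circ g_j|-C_0t)_+\leq Ct/p$, where $C_0$ depends only on $c$.
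\end{lemma}

\begin{proof}
To \emph{draw} from a tree, pick a subject according to the weights $w_i$, and then one of its visits uniformly. Given the data, a draw has law $\bar P=\E(\hP\mid\text{data})$. Suppose first that $B<\infty$, and consider two ways to obtain $N$ draws.
\begin{itemize}
\item[(I)] Grow new trees on $N$ random disjoint subsamples, and draw once from each. The draws are i.i.d.\ with law $Q$. Given the data, their empirical measure has mean $\bar P$.
\item[(II)] Pick $N$ distinct trees of the forest at random, and draw once from each. Given the data, the draws are i.i.d.\ with law $\bar P$. Given the data and the forest, their empirical measure has mean $\hP$.
\end{itemize}
Choose between (I) and (II) by a fair coin, and call the resulting draws $O_l^*$.

(a) By convexity, the left side is at most
\[
\tfrac12\E\Phi\{2\sup_g|(\bar P-Q)g|\}+\tfrac12\E\Phi\{2\sup_g|(\hP-\bar P)g|\}.
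\]
Jensen's inequality lets us replace $\bar P$ in the first term by the empirical measure of (I), and $\hP$ in the second by that of (II). Now apply (F1) to both terms, conditionally on the data in the second.

(b) For $0\leq g\leq1$, Jensen's inequality and (I) give
\[
(1+Qg)^N\leq\E(1+\bar Pg)^N\leq\E\exp(N\bar Pg)\leq\{Q\exp(g)\}^N\leq\exp(2NQg).
\]
The first two expressions are the values of $\E\prod_l\{1+g(O_l^*)\}$ under (I) and (II). Let $g_j'=g_jI(|g_j|\leq1/t)$. Since $\cosh y\leq1+y^2$ for $|y|\leq1$,
\begin{equation}\label{eq:mgf}
\E\exp(\pm NtP^\circ g_j')=\E\prod_l\cosh\{tg_j'(O_l^*)\}\leq\exp(CNt^2)=p^C.
\end{equation}
Using $y_+\leq t\exp(Nty)$ and summing over $j$ and both signs, we obtain $\E(\max_j|P^\circ g_j'|-C_0t)_+\leq t/p$ for $C_0$ large. Removing the truncation costs at most $\sum_jQ|g_j-g_j'|\leq Cp^2\exp(-c/t)\leq Ct/p$, because $t\log p\to0$.

If $B=\infty$, then $\hP=\bar P$ and we use (I) alone. The draws are then independent and $t\to0$, so \eqref{eq:mgf} holds without truncation.
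\end{proof}

\subsection{Nuisance Estimation}

Write $\eta_n=\sqrt k\,\lambda$. By Assumption~\ref{a:tune}, $\eta_n\to0$ and $d_n+h^2\leq C\eta_n$.

\begin{lemma}\label{lem:nuisance}
With probability at least $1-C/p$, we have $\|\tilde\beta-\beta_0\|+\|\tilde L-L_0\|\leq C\eta_n$.
\end{lemma}

\begin{proof}
Fix one of the regressions \eqref{eq:lasso}--\eqref{eq:qr}. Let $\phi$ be its loss, $V$ its regressor, $\lambda'$ its penalty level and $\zeta^\star(\cdot)$ its true coefficient. Put $\zeta_0=\zeta^\star(x_0)$ and $\Delta=\{\zeta_0-\zeta^\star(X)\}^\top V$. The residual at $\zeta_0$ is $U=e^{(\nu)}-\Delta$ or $U=\eps-\Delta$. The estimation error minimizes the convex function $\hP_1g_\delta+\Pi(\delta)$, which vanishes at $\delta=0$, where
\[
g_\delta=\phi(U-\delta^\top V)-\phi(U),\qquad\Pi(\delta)=\lambda'(\|\zeta_0+\delta\|_1-\|\zeta_0\|_1).
\]

\noindent\textbf{Step 1. The mean.} We claim that
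\[
Qg_\delta\geq c\|\delta\|^2-C\|\delta\|(d_n+h^2+\|\delta\|^2).
\]
For squared loss, $Qg_\delta=Q(\delta^\top V)^2+2Q(\Delta\,\delta^\top V)$. For quantile loss, $\E(g_\delta\mid X,D)$ is the integral from $y=\Delta$ to $y=\Delta+\delta^\top V$ of
\[
\int F(y-hz)K(z)\,dz-\tau=f(0)y+O(y^2+h^2).
\]
Given $X$, the $L^4$ norms of $\delta^\top V$ and $\Delta$ are at most $C\|\delta\|$ and $C\|X-x_0\|$. In both cases, the claim follows from H\"older's inequality, Assumption~\ref{a:design} and Lemma~\ref{lem:kernel}(a).

Sparsity gives $\Pi(\delta)\geq\lambda'(\|\delta\|_1-2\sqrt k\|\delta\|)\geq\lambda\|\delta\|_1-C\eta_n\|\delta\|$. Hence there are constants $c_1,C_1>0$ such that, for $\|\delta\|$ below a fixed constant,
\begin{equation}\label{eq:curv}
Qg_\delta+\Pi(\delta)\geq G(\delta)-C_1\eta_n^2,\qquad G(\delta):=c_1\|\delta\|^2+\lambda\|\delta\|_1.
\end{equation}

\noindent\textbf{Step 2. The fluctuation.} Let $R=3C_1k\lambda\leq1$ and $S=\sup_{\|\delta\|_1\leq R}|(\hP_1-Q)g_\delta|$. Lemma~\ref{lem:reduce}(a) gives
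\[
\E\Phi(S)\leq\E\Phi\big(12R\max_j|P^\circ g_j|\big).
\]
For squared loss, this follows by expanding the square, with the $g_j$ running over the products $UV^{(i)}$ and $V^{(i)}V^{(i')}$. For quantile loss, which is $1$-Lipschitz, it follows from (F2) with $g_j=V^{(j)}$. Both families are uniformly sub-exponential. Take $\Phi(y)=\{y/(12R)-C_0t\}_+$. By Lemma~\ref{lem:reduce}(b) and Markov's inequality, with probability at least $1-C/p$,
\[
S\leq12R(C_0+1)t\leq\lambda R/3=C_1\eta_n^2,
\]
provided that $A\geq36(C_0+1)$.

\noindent\textbf{Step 3. Convexity.} On the surface $G(\delta)=3C_1\eta_n^2$, we have $\|\delta\|\leq C\eta_n$ and $\|\delta\|_1\leq R$. By \eqref{eq:curv} and Step~2, $\hP_1g_\delta+\Pi(\delta)\geq C_1\eta_n^2>0$ on this surface. Convexity places every minimizer inside it.
\end{proof}

\subsection{Expansion of the Score}

Condition on the first stage, and suppose that the event of Lemma~\ref{lem:nuisance} occurs. This does not change the law of $\hP_2$, which we now write as $\hP$. For $u\in\Theta-\theta_0$, put
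\[
\Delta_u=\{\theta_0+u-\theta^\star(X)\}^\top T+\{\tilde\beta-\beta^\star(X)\}^\top W,\qquad\tilde e=T-\tilde L^\top W.
\]
The score in \eqref{eq:est} at $\theta_0+u$ is $\psi_u=\varphi_\tau(\eps-\Delta_u)\tilde e$. Define
\[
\xi=\varphi_\tau(\eps)e,\qquad M=Q\{f(0)ee^\top\}.
\]
Then $\E(\xi\mid X)=0$, and $M$ has eigenvalues in $[c,C]$. Neither $\xi$ nor $M$ depends on the first stage.

\begin{lemma}\label{lem:score}
Uniformly over the event of Lemma~\ref{lem:nuisance}, $u\in\Theta-\theta_0$ and $t>0$,
\begin{align}
\|Q\psi_u+Mu\|&\leq C(\|u\|^2+\eta_n^2+d_n),\label{eq:mean}\\
\|Q\psi_u\|&\geq c\|u\|-C(\eta_n^2+d_n),\label{eq:sep}\\
\E\sup_{\|u\|\leq t}\|(\hP-Q)(\psi_u-\xi)\|&\leq C\sqrt{(t+\eta_n)/N}.\label{eq:osc}
\end{align}
\end{lemma}

\begin{proof}
Given $X$, both $\Delta_0$ and $\tilde e-e$ have $L^4$ norm at most $C(\eta_n+\|X-x_0\|)$, and $\Delta_u=\Delta_0+u^\top T$. Therefore
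\[
Q\psi_u=Q[\{\tau-F(\Delta_u)\}\tilde e]=-Q\{f(0)\Delta_ue\}+O\big\{Q(\Delta_u^2\|e\|+|\Delta_u|\,\|\tilde e-e\|)\big\},
\]
and the remainder is $O(\|u\|^2+\eta_n^2+d_n)$. By orthogonality and \eqref{eq:T},
\[
\E\{f(0)\Delta_ue\mid X\}=\E\{f(0)ee^\top\mid X\}\{u+\theta_0-\theta^\star(X)\},
\]
whose $Q$-mean is $Mu+O(d_n)$. This proves \eqref{eq:mean}.

Inequality \eqref{eq:mean} implies \eqref{eq:sep} when $\|u\|$ is below a small constant. For the remaining $u$, note that $Q\psi_u=-Q\mu(X,u)+O(\eta_n)=-\mu(x_0,u)+o(1)$ uniformly. Assumption~\ref{a:id} and the boundedness of $\Theta$ then give \eqref{eq:sep}.

For \eqref{eq:osc}, let $\Gamma=\tilde e\,I(|\eps|\leq|\Delta_0|+t\|T\|)$. When $\|u\|\leq t$,
\[
\psi_u-\xi=\big\{\varphi_\tau(\eps)(\tilde e-e)+\Gamma I(\eps\leq0)\big\}-\Gamma I(\eps-\Delta_0\leq u^\top T).
\]
The term in braces does not involve $u$, and the last indicator is that of a half-space in the variables $(\eps-\Delta_0,T)$. Apply Lemma~\ref{lem:reduce}(a) with $\Phi(y)=y$, and then (F3), to each coordinate. The left side of \eqref{eq:osc} is at most $CN^{-1/2}(Q\|\tilde e-e\|^2+Q\|\Gamma\|^2)^{1/2}$. Finally, $Q\|\tilde e-e\|^2\leq C\eta_n$, and the bound on $f$ gives
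\[
Q\|\Gamma\|^2\leq CQ\{\|\tilde e\|^2(|\Delta_0|+t\|T\|)\}\leq C(t+\eta_n).\qedhere
\]
\end{proof}

\section{Proofs of the Main Theorems}

Write $\hat u=\hat\theta(x_0)-\theta_0$.

\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:rate}]
Condition as in Lemma~\ref{lem:score}, and let $S=\sup_u\|(\hP-Q)\psi_u\|$. Since $Q\xi=0$, Lemma~\ref{lem:reduce}(a) gives $\E\|\hP\xi\|\leq CN^{-1/2}$. Together with \eqref{eq:osc}, this gives $\E S\leq CN^{-1/2}$. By minimality, $\|\hP\psi_{\hat u}\|\leq\|\hP\psi_0\|$, so $\|Q\psi_{\hat u}\|\leq\|Q\psi_0\|+2S$. It follows from \eqref{eq:mean} and \eqref{eq:sep} that
\begin{equation}\label{eq:rate}
\E(\|\hat u\|\mid\text{first stage})\leq C(N^{-1/2}+\eta_n^2+d_n)
\end{equation}
on the event of Lemma~\ref{lem:nuisance}. Its complement contributes at most $C/p$ to $\E\|\hat u\|$, since $\Theta$ is bounded. This proves the error bound, and the bound tends to zero.
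\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
\textbf{Step 1. The variance.} Let $g_i=a^\top M^{-1}m_i^{-1}\sum_j\xi(O_{ij})$. Then $\E(g_i\mid X_i)=0$ and $\E(g_i^4\mid X_i)\leq C$, and $\E(g_i^2\mid X_i)\geq c$ for $X_i$ near $x_0$. The variable $a^\top M^{-1}\hP\xi$ is the average over the trees of $\Lambda=\sum_iw_ig_i$. We have $\E\Lambda=0$, and Jensen's inequality gives $\E\Lambda^4\leq\E\{\kappa(X_1)g_1^4\}\leq C$. Define
\begin{equation}\label{eq:var}
\sigma_n^2=\frac1n\E\{\kappa(X_1)^2g_1^2\}+\frac1B\E\Lambda^2.
\end{equation}
The upper bound in \eqref{eq:sigma} follows from \eqref{eq:Q} and $B\geq n/s$. The lower bound follows from Lemma~\ref{lem:kernel}(b), since $\log s\asymp\log N$. In particular,
\begin{equation}\label{eq:slack}
N^{-1/2-c}=o(\sigma_n)\quad\text{for every }c>0.
\end{equation}
The condition on $b$ is equivalent to $b/(\omega p_x)>1-b$, so \eqref{eq:slack} gives $d_n=o(\sigma_n)$. By Assumption~\ref{a:clt}, $\eta_n^2=o(\sigma_n)$ as well.

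\medskip\noindent\textbf{Step 2. The linear term.} Write $a^\top M^{-1}\hP\xi=U+V$, where $U=\E(\Lambda\mid\text{data})$ is a $U$-statistic of order $s$. In a tree grown on subjects $1,\dots,s$, we have $\E(w_ig_i\mid Z_1)=0$ for $i\neq1$, because $w_i$ depends on $Z_i$ only through $X_i$ and $\E(g_i\mid X_i)=0$. Thus $\E(\Lambda\mid Z_1)=\kappa(X_1)g_1/s$, and the projection of $U$ is exactly
\[
\mathring U=\frac1n\sum_{i=1}^n\kappa(X_i)g_i.
\]
By (F4), $U-\mathring U=O_p(N^{-1})=o_p(\sigma_n)$. The third absolute moments of the terms of $\mathring U$ sum to at most $Cs^2/n^2\leq CN^{-2}=o(\sigma_n^3)$.

If $B=\infty$, then $V=0$. Otherwise, given the data, $V$ is a sum of $B$ independent copies of $(\Lambda-U)/B$. The sum of their third absolute moments has expectation at most $CB^{-2}=o(\sigma_n^3)$. Applying (F4) to the $U$-statistics $\E(\Lambda^2\mid\text{data})$ and $U$ gives
\[
\E\big|\mathrm{Var}(V\mid\text{data})-B^{-1}\E\Lambda^2\big|\leq CB^{-1}N^{-1/2}=o(\sigma_n^2).
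\]
Fix $z\in\mathbb{R}$ and put $y=z/\sigma_n$. Using (F5) first for $V$ given the data, and then for $\mathring U$, we find
\[
\E\exp\{\mathrm{i}y(\mathring U+V)\}=\exp\{-y^2\E\Lambda^2/(2B)\}\,\E\exp(\mathrm{i}y\mathring U)+o(1)=\exp(-z^2/2)+o(1).
\]
Hence $\sigma_n^{-1}a^\top M^{-1}\hP\xi$ converges in distribution to $\mathcal N(0,1)$.

\medskip\noindent\textbf{Step 3. The estimator.} Let $u^\circ=M^{-1}\hP\xi$. We have the identity
\[
\hP\psi_u-M(u^\circ-u)=(Q\psi_u+Mu)+(\hP-Q)(\psi_u-\xi).
\]
The event of Lemma~\ref{lem:nuisance} has probability tending to one, and $\eta_n\leq N^{-1/4}$. Therefore \eqref{eq:mean}, \eqref{eq:osc} and \eqref{eq:slack} give
\begin{equation}\label{eq:lin}
\sup_{\|u\|\leq N^{-1/3}}\|\hP\psi_u-M(u^\circ-u)\|=O_p(N^{-5/8}+\eta_n^2+d_n)=o_p(\sigma_n).
\end{equation}
Both $u^\circ$ and $\hat u$ are $O_p(N^{-1/2})$, the latter by \eqref{eq:rate}. With probability tending to one they lie in the ball in \eqref{eq:lin}, which is contained in $\Theta-\theta_0$. Minimality and \eqref{eq:lin} at $u^\circ$ give $\|\hP\psi_{\hat u}\|\leq\|\hP\psi_{u^\circ}\|=o_p(\sigma_n)$. Then \eqref{eq:lin} at $\hat u$ gives $\hat u=u^\circ+o_p(\sigma_n)$, and Step~2 completes the proof.
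\end{proof}

\end{document}
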